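\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bdv}{\boldsymbol{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pair}{\mathsf{Pair}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Mix}{\mathsf{Mix}}

\floatname{algorithm}{Mechanism}

\title{Round-Robin Has the Optimal Incentive Ratio\\ for Subadditive Cancelable Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    We consider deterministic mechanisms that allocate all of a set of indivisible goods without payments.
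    The \emph{incentive ratio} of such a mechanism is the largest factor by which an agent can raise his utility by lying, over all instances and all numbers of agents.
    For subadditive cancelable valuations, Tao and Yang showed that the best incentive ratio compatible with \emph{envy-freeness up to one good (EF1)} lies between the golden ratio $\varphi \approx 1.618$ and $2$, where the upper bound is attained by Round-Robin.

    We show that the answer is $2$, so Round-Robin is optimal.
    More generally, for every constant $\beta \in (0, 1]$, every $\beta$-EF1 mechanism for these valuations has an incentive ratio of at least $\max\{\varphi, 1 + \beta\}$.
    The lower bound uses two agents and a number of goods that depends only on $\beta$; nine goods suffice when $\beta > \frac{1}{2}$.
    Next, for cancelable valuations that are subadditive up to a factor $\gamma \geq 1$, we show that the optimal incentive ratio of EF1 mechanisms is exactly $2\gamma$, again attained by Round-Robin.
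    Finally, for two agents with arbitrary subadditive valuations, we give an EF1 mechanism that matches the lower bound of $2$.
\end{abstract}

\section{Introduction}

A basic task in fair division is to split $m$ indivisible goods among $n$ agents, with no payments and with every good allocated.
Some envy is unavoidable in this setting, and the standard requirement is \emph{envy-freeness up to one good (EF1)} \cite{LMMS04,Bud11}: an agent's envy toward another must disappear once a single good is taken out of the envied bundle.
EF1 allocations exist for all monotone valuations \cite{LMMS04}.

The picture changes when valuations are private.
Even for two additive agents, no deterministic truthful mechanism guarantees EF1 \cite{ABCM17}.
One can therefore ask how small the reward for lying can be made.
This is measured by the \emph{incentive ratio}, the worst-case factor by which a misreport increases an agent's utility.
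For additive valuations, Round-Robin is EF1 and has an incentive ratio of $2$ \cite{XL20}.

Tao and Yang \cite{TY24} asked what ratio the best fair mechanism can achieve, for additive and for richer valuations.
A central role in their work is played by \emph{cancelable} valuations \cite{BCFF22}, which include the additive, budget-additive, unit-demand, and multiplicative ones, and for which Round-Robin remains EF1 \cite{ABL+23}.
They proved that no EF1 mechanism for cancelable valuations has a finite incentive ratio, but that Round-Robin regains the ratio $2$ if the valuations are also subadditive.
For this last class they gave a lower bound of $\varphi = (1 + \sqrt{5})/2$, and they named closing the gaps between their bounds as their main open direction.
Their work thus leaves open, for each class on which Round-Robin has ratio $2$, whether some other EF1 mechanism does better.

In this paper, we settle this question for subadditive cancelable valuations: no EF1 mechanism does better.

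\subsection{Our Contributions}

All mechanisms in this paper are deterministic and allocate every good.
As in \cite{TY24}, the incentive ratio is a worst case over $n$ and $m$ unless stated otherwise, and the lower bounds are proved with $n = 2$.
Table~\ref{tab:results} compares our results with the earlier ones.
\begin{itemize}
    \item For subadditive cancelable valuations and every constant $\beta \in (0, 1]$, every $\beta$-EF1 mechanism has an incentive ratio of at least $\max\{\varphi, 1 + \beta\}$ (Theorem~\ref{thm:main}).
    At $\beta = 1$ this matches Round-Robin (Corollary~\ref{cor:rr}).
    The theorem strengthens the bounds of \cite{TY24} for this class at every $\beta \neq \varphi - 1$.
    In particular, their bound $\varphi$, proved for $\beta \geq \varphi - 1$, cannot be avoided by weakening EF1 by any constant factor.

    \item For cancelable valuations satisfying $v(S \cup T) \leq \gamma (v(S) + v(T))$ with $\gamma \geq 1$, the optimal incentive ratio of EF1 mechanisms is exactly $2\gamma$, and Round-Robin attains it (Theorem~\ref{thm:gamma}).
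    The new part is the lower bound.
    It describes exactly how the ratio passes from $2$ to infinity as subadditivity is relaxed.

    \item For two agents with subadditive valuations, cancelable or not, the optimal incentive ratio of EF1 mechanisms is exactly $2$ (Theorem~\ref{thm:two}).
    The mechanism, which uses exhaustive search, applies in particular to two submodular agents.
    For them, \cite{TY24} obtains the ratio $2$ only with $\frac{1}{2}$-EF1.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Valuations & Fairness & Known from \cite{TY24} & This Paper \\ \midrule
Subadditive Cancelable & EF1 & $[\varphi, 2]$ & $2$ \\
Subadditive Cancelable & $\beta$-EF1 & $\geq 1.5$ if $\beta > \frac{1}{2}$ & $\geq \max\{\varphi, 1 + \beta\}$ \\
 & & $\geq \varphi$ if $\beta \geq \varphi - 1$ & \\
$\gamma$-Subadditive Cancelable & EF1 & $\geq \varphi$ & $2\gamma$ \\
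Subadditive, $n = 2$ & EF1 & $\geq \varphi$ & $2$ \\ \bottomrule
\end{tabular}
\caption{The best incentive ratio of a deterministic mechanism that allocates all goods. Here $\beta \in (0, 1]$ and $\gamma \geq 1$ are constants. The upper bounds in the first and third rows come from the analysis of Round-Robin in \cite{TY24}.}
\label{tab:results}
\end{table}

The lower bound $\varphi$ in \cite{TY24} tracks which agent controls each single good.
This requires valuations under which one good is worth $\varphi$ times another, while the pair is worth $\varphi$ times the better one, and subadditivity allows no larger factor.
We do not use control of single goods.
Instead, we use valuations that nearly double at one threshold, and we track the sets of which an agent can keep all goods but one.
Every set of three goods has this property for some agent.
We show that the property spreads to larger and larger sets, until it contradicts fairness.

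\subsection{Related Work}

The closest work is \cite{TY24}, and we are not aware of a later improvement of its bounds for subadditive cancelable valuations.
Subsequent papers study coalitions \cite{HTYZ25}, randomized mechanisms that are truthful in expectation \cite{BT24}, and best responses under envy-cycle elimination \cite{ABR26}.
The fairness of equilibria of Round-Robin beyond additive valuations is studied in \cite{ABL+23}.

For exact truthfulness, \cite{ABCM17} characterizes the mechanisms for two additive agents, and our notion of blocking is a relative of their notion of control.
The requirement to allocate every good is known to be a real constraint \cite{BHS20,BEF21}.
In particular, Babaioff, Ezra, and Feige \cite[Theorem 45 of the arXiv version]{BEF21} rule out truthful, welfare-maximizing, EFX mechanisms that allocate all goods to two agents with binary additive valuations.
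Their proof lets both agents want the same three goods and then uses the fact that there are more triples than pairs.
Our first counting step is of the same kind, although we assume neither efficiency nor exact truthfulness.

Two further ingredients have precedents.
Making a preference subadditive by compressing its values into a range of ratio $2$ is a familiar device, used for instance in \cite{MS26}.
Our two-agent mechanism reaches EF1 by moving one good and swapping the bundles if necessary, as in \cite{LLL+24}.
For the related problem of combining EF1 with Nash welfare under subadditive valuations, see \cite{BS24}.

\section{Preliminaries}

There is a set $G$ of $m$ goods, and there are $n$ agents.
We write $S + g$ and $S - g$ for $S \cup \{g\}$ and $S \setminus \{g\}$.
An \emph{allocation} $A = (A_1, \ldots, A_n)$ is a partition of $G$ into possibly empty bundles.
A \emph{valuation} is a monotone function $v: 2^G \to \mathbb{R}_{\geq 0}$ with $v(\emptyset) = 0$.
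It is
\begin{itemize}
    \item \emph{additive}, if $v(S) = \sum_{g \in S} v(g)$ for every $S$;
    \item \emph{$\gamma$-subadditive} for $\gamma \geq 1$, if $v(S \cup T) \leq \gamma (v(S) + v(T))$ for all $S, T$, and \emph{subadditive} if this holds with $\gamma = 1$;
    \item \emph{cancelable}, if $v(S + g) > v(T + g)$ implies $v(S) > v(T)$ whenever $g \notin S \cup T$.
\end{itemize}
A strictly increasing function of an additive valuation is cancelable.
For $S \subseteq G$, let $\one_S$ be the additive valuation with $\one_S(T) = |S \cap T|$.

\begin{definition}[$\beta$-EF1]
    Let $\beta \in (0, 1]$.
    An allocation $A$ is \emph{$\beta$-EF1} if, for all agents $i, j$ with $A_j \neq \emptyset$, some $g \in A_j$ satisfies $v_i(A_i) \geq \beta \cdot v_i(A_j - g)$.
    EF1 means $1$-EF1.
\end{definition}

A \emph{mechanism} $\calM$ for a class of valuations maps each profile $\bdv = (v_1, \ldots, v_n)$ of reports from that class to an allocation, in which agent $i$ receives $\calM_i(\bdv)$.
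It is $\beta$-EF1 if its output is always $\beta$-EF1 with respect to the reports.

\begin{definition}[Incentive Ratio]
    The \emph{incentive ratio} of $\calM$ is the least $\alpha \in [1, \infty]$ such that
    \begin{align*}
        v_i(\calM_i(v_i', \bdv_{-i})) \leq \alpha \cdot v_i(\calM_i(\bdv))
    \end{align*}
    for all $n$ and $m$, every profile $\bdv$, every agent $i$, and every report $v_i'$ in the class.
    The incentive ratio for given $n$ or $m$ is defined by fixing these parameters.
\end{definition}

\emph{Round-Robin} lets the agents take turns in a fixed cyclic order.
On his turn, an agent receives a remaining good with the highest reported value, with ties broken by the index of the good.

\subsection{Goals and Blocking}

In this subsection, there are two agents, and $\{i, j\} = \{1, 2\}$.
We isolate the only two consequences of a small incentive ratio that our lower bounds need.

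\begin{definition}[Goal]
    A \emph{goal} $\tau = (H, L, w, t)$ consists of disjoint sets $H, L \subseteq G$ of \emph{heavy} and \emph{light} goods with $|H| \geq 2$, an additive weight function $w$ that is positive on $H \cup L$ and zero elsewhere, and a threshold $t$, such that
    \begin{align*}
        w(L) < w(h) < t \qquad \text{for every } h \in H.
    \end{align*}
    A bundle $S$ \emph{meets} $\tau$ if $w(S) \geq t$.
\end{definition}

We use three kinds of goals, listed below.
Here $|S|, |H|, |X| \geq 2$, and $c, d$ are distinct goods outside $X$.

\begin{center}
\begin{tabular}{@{}lllll@{}}
\toprule
Goal & Heavy (weight) & Light (weight) & $t$ & Met by bundles containing \\ \midrule
$\Pair(S)$ & $S$ \ $(1)$ & none & $2$ & two goods of $S$ \\
$\All(H, L)$ & $H$ \ $(|L| + 1)$ & $L$ \ $(1)$ & $w(H \cup L)$ & all of $H \cup L$ \\
$\Mix(X, c, d)$ & $X$ \ $(3)$ & $\{c, d\}$ \ $(1)$ & $4$ & two goods of $X + c + d$, \\
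 & & & & at least one of them in $X$ \\ \bottomrule
\end{tabular}
\end{center}

\begin{definition}[Compliance]
    A two-agent mechanism is \emph{compliant} if it accepts the report $\one_S$ for every nonempty $S$ and, for every goal $\tau$, a report $v^{\tau}$ with the following properties.
    They must hold for each agent and against every fixed report of the other agent.
    \begin{enumerate}
        \item \label{p:meet} If some report gives the agent a bundle that meets $\tau$, then so does $v^{\tau}$.
        \item \label{p:heavy} The report $v^{\tau}$ gives the agent at least one heavy good of $\tau$.
    \end{enumerate}
    We say that an agent \emph{declares} $\tau$ when he reports $v^{\tau}$.
\end{definition}

For $\gamma \geq 1$, let $\rho_{\gamma} = (\gamma + \sqrt{\gamma^2 + 4\gamma})/2$ be the positive root of $\rho^2 = \gamma \rho + \gamma$.
Note that $\rho_1 = \varphi$.

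\begin{lemma}\label{lem:compliant}
    Let $\gamma \geq 1$ and $\beta \in (0, 1]$, and fix $G$.
    If a two-agent $\beta$-EF1 mechanism for $\gamma$-subadditive cancelable valuations has an incentive ratio of $\alpha < \max\{\rho_{\gamma}, \gamma (1 + \beta)\}$, then it is compliant.
\end{lemma}

\begin{proof}
    Let $\theta = \max\{\beta, 1/\alpha\} \leq 1$.
    If $\alpha < \rho_{\gamma}$, then $\alpha < \gamma(1 + 1/\alpha)$.
    Hence the hypothesis gives $\alpha < \gamma(1 + \theta)$ in either case, and we can choose $x, \eta > 0$ with
    \begin{align}\label{eqn:params}
        x + \eta < \theta \qquad \text{and} \qquad \alpha (1 + \eta) < \gamma (1 + x).
    \end{align}
    For a goal $\tau = (H, L, w, t)$, define
    \begin{align*}
        v^{\tau}(S) = u(S) + \eta \cdot \frac{w(S)}{w(G)},
        \qquad \text{where} \qquad
        u(S) =
        \begin{cases}
            0, & w(S) = 0, \\
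            x, & 0 < w(S) \leq w(L), \\
            1, & w(L) < w(S) < t, \\
            \gamma(1 + x), & w(S) \geq t.
        \end{cases}
    \end{align*}
    A bundle $S$ contains a heavy good exactly when $w(S) > w(L)$.
    Thus $v^{\tau}(S) \geq 1$ if $S$ contains a heavy good, and $v^{\tau}(S) \leq x + \eta$ otherwise.

    We first check that $v^{\tau}$ is a legal report.
    Since $x < 1$, it is a strictly increasing function of $w(S)$ that vanishes at $0$, so it is a cancelable valuation.
    Its second summand is additive, so it remains to show $u(S \cup T) \leq \gamma(u(S) + u(T))$.
    If $w(S) = 0$, then $u(S \cup T) = u(T)$, and the case $w(T) = 0$ is symmetric.
    Otherwise, $u(S), u(T) \geq x$.
    Then either $S \cup T$ has no heavy good and $u(S \cup T) = x$, or one of $S, T$ has a heavy good and $u(S \cup T) \leq \gamma(1 + x) \leq \gamma(u(S) + u(T))$.
    The additive valuations $\one_S$ are legal reports as well.

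    For Property~\ref{p:meet}, note that a bundle meeting $\tau$ has value at least $\gamma(1 + x)$ under $v^{\tau}$, while every other bundle has value at most $1 + \eta$.
    By \eqref{eqn:params}, a failure of Property~\ref{p:meet} would let an agent with true valuation $v^{\tau}$ gain a factor larger than $\alpha$.

    For Property~\ref{p:heavy}, suppose that agent $i$ declares $\tau$ and receives no heavy good.
    His utility under $v^{\tau}$ is then at most $x + \eta < \theta$.
    \begin{itemize}
        \item Suppose that $\theta = \beta$.
        Agent $j$ holds all of $H$, and $|H| \geq 2$.
        After any one good is removed, his bundle is still worth at least $1$ to agent $i$.
        This contradicts $\beta$-EF1.
        \item Suppose that $\theta = 1/\alpha$.
        Let agent $i$ report $\one_H$ instead.
        Since $|H| \geq 2$ and $\beta > 0$, a $\beta$-EF1 allocation must now give him a good of $H$.
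        His utility under $v^{\tau}$ rises to at least $1 > \alpha(x + \eta)$, which contradicts the incentive ratio. \qedhere
    \end{itemize}
\end{proof}

Fix a compliant mechanism.
A report of agent $j$ \emph{blocks} a goal $\tau$ if, against it, no report gives agent $i$ a bundle that meets $\tau$.
By Property~\ref{p:meet}, a report blocks $\tau$ as soon as agent $i$ fails to meet $\tau$ by declaring $\tau$ against it.
The next lemma produces blocking reports of a simple form, in which we are free to choose the heavy goods.

\begin{lemma}\label{lem:replace}
    Consider a compliant mechanism, a goal $\tau$, and disjoint sets $H, L$ with $|H| \geq 2$ such that $G \setminus (H \cup L)$ does not meet $\tau$.
    Suppose that, when agent $i$ declares $\tau$, some report gives agent $j$ all of $H \cup L$.
    Then agent $j$ blocks $\tau$ by declaring $\All(H, L)$.
\end{lemma}

\begin{proof}
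    Let agent $i$ declare $\tau$ and agent $j$ declare $\All(H, L)$.
    By Property~\ref{p:meet} for agent $j$, he receives all of $H \cup L$.
    Hence the bundle of agent $i$ does not meet $\tau$.
    By Property~\ref{p:meet} for agent $i$, no other report would meet $\tau$ either.
\end{proof}

\section{Subadditive Cancelable Valuations}

In this section, we prove our main lower bound.

\begin{theorem}\label{thm:main}
    For every $\beta \in (0, 1]$, there is an integer $m_{\beta}$ such that every $\beta$-EF1 mechanism for subadditive cancelable valuations has an incentive ratio of at least $\max\{\varphi, 1 + \beta\}$ for $n = 2$ agents and any number $m \geq m_{\beta}$ of goods.
    One can take $m_{\beta} = 9$ if $\beta > \frac{1}{2}$, and $m_{\beta} = 2^{2^{O(1/\beta)}}$ in general.
\end{theorem}

For subadditive cancelable valuations, Round-Robin is EF1 \cite{ABL+23} and has an incentive ratio of $2$ \cite[Theorem 5.1]{TY24}.
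Setting $\beta = 1$ therefore closes the gap.

\begin{corollary}\label{cor:rr}
    The minimum incentive ratio of an EF1 mechanism for subadditive cancelable valuations is $2$, and Round-Robin attains it.
\end{corollary}

Theorem~\ref{thm:main} follows by combining Lemma~\ref{lem:compliant}, for $\gamma = 1$, with the following combinatorial statement.

\begin{lemma}\label{lem:core}
    For every $\beta \in (0, 1]$, there is an integer $m_{\beta}$, bounded as in Theorem~\ref{thm:main}, such that no two-agent $\beta$-EF1 mechanism on $m \geq m_{\beta}$ goods is compliant.
\end{lemma}

To prove Lemma~\ref{lem:core}, we fix a compliant $\beta$-EF1 mechanism for the remainder of the section and derive a contradiction.

\subsection{Guarded Sets}

We say that agent $j$ \emph{guards} a set $S$ with $|S| \geq 3$ if some report of his blocks $\Pair(S)$.
Since every good is allocated, such a report gives him all of $S$ except at most one good, whatever agent $i$ reports.
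Small guarded sets always exist, while fairness forbids large ones.

\begin{lemma}\label{lem:small}
    Every set of three goods is guarded by some agent, and every guarded set $S$ satisfies $\beta(|S| - 2) \leq 1$.
\end{lemma}

\begin{proof}
    Let $|T| = 3$, and let both agents declare $\Pair(T)$.
    One of them receives at most one good of $T$, so the report of the other blocks $\Pair(T)$.

    Now let agent $j$ make a report that blocks $\Pair(S)$, and let agent $i$ report $\one_S$.
    Agent $i$ receives at most one good of $S$.
    The bundle of agent $j$ contains at least $|S| - 2$ goods of $S$ even after a good is removed from it.
    Hence $\beta$-EF1 gives $1 \geq \beta(|S| - 2)$.
\end{proof}

For $|X| \geq 2$ and $c \notin X$, we say that $c$ is \emph{attached} to $X$ for agent $j$ if he blocks $\Pair(X + c)$ by declaring $\All(X, \emptyset)$.
The point of this notion is that the report does not mention $c$, so a single report serves all goods attached to $X$.

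\begin{lemma}\label{lem:attach}
    If agent $j$ guards $S$, then some $c \in S$ is attached to $S - c$ for agent $j$.
\end{lemma}

\begin{proof}
    Let agent $j$ make a report that blocks $\Pair(S)$, and let agent $i$ declare $\Pair(S)$.
    Then agent $j$ receives all of $S - c$ for some $c \in S$.
    The complement of $S - c$ contains only one good of $S$, so it does not meet $\Pair(S)$.
    Now apply Lemma~\ref{lem:replace} with $H = S - c$ and $L = \emptyset$.
\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:grow}
    If two distinct goods $c$ and $d$ are attached to $X$ for agent $j$, then agent $j$ guards $X + c + d$.
\end{lemma}

\begin{proof}
    Let $\tau = \Mix(X, c, d)$.
    Every bundle that meets $\tau$ also meets $\Pair(X + c)$ or $\Pair(X + d)$.
    Hence agent $j$ blocks $\tau$ by declaring $\All(X, \emptyset)$.

    Consider the profile in which agent $j$ declares $\All(X, \emptyset)$ and agent $i$ declares $\tau$.
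    By Property~\ref{p:heavy}, agent $i$ receives some good $a \in X$.
    His bundle does not meet $\tau$, so it contains no other good of $X + c + d$.
    Therefore agent $j$ receives all of $(X - a) + c + d$.
    The complement of this set has weight $3$ under $\tau$ and does not meet $\tau$.

    We now exchange the roles of heavy and light goods.
    Let agent $j$ declare $\All(\{c, d\}, X - a)$.
    By Lemma~\ref{lem:replace}, this report still blocks $\tau$, so agent $i$ cannot obtain two goods of $X + c + d$ of which at least one lies in $X$.
    By Property~\ref{p:heavy}, this report always gives agent $j$ one of $c$ and $d$, so agent $i$ cannot obtain both of these either.
    Thus the report blocks $\Pair(X + c + d)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}

Let $K = \lfloor 1/\beta \rfloor + 3$.
Since $\beta(K - 2) > 1$, Lemma~\ref{lem:small} shows that no set of $K$ goods is guarded.
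By the same lemma, some agent $j$ guards at least half of all sets of three goods.
From now on, guarding and attachment refer to this agent.
We show that he guards a set of $K$ goods, which is the desired contradiction.

\paragraph{The case $\beta > \frac{1}{2}$.}
Here $K = 4$.
For $m \geq 9$, we have
\begin{align*}
    \frac{1}{2} \binom{m}{3} = \frac{m - 2}{6} \binom{m}{2} > \binom{m}{2}.
\end{align*}
By Lemma~\ref{lem:attach}, each guarded triple consists of a pair and a good attached to it.
As there are more guarded triples than pairs, some pair has two attached goods.
Lemma~\ref{lem:grow} then yields a guarded set of four goods.

\paragraph{The general case.}
Define $p_3 = \frac{1}{2}$ and $p_{k + 1} = p_k^2/(2k^2)$, and let $m \geq \lceil K + 2K/p_K \rceil$.
We prove by induction that, for $3 \leq k \leq K$, at least a $p_k$ fraction of all sets of $k$ goods are guarded.
This holds for $k = 3$ by the choice of $j$.

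Suppose that it holds for some $k < K$.
For each set $X$ of $k - 1$ goods, let $d_X$ be the number of goods attached to $X$, and let $D$ be the average of these numbers.
By Lemma~\ref{lem:attach},
\begin{align}\label{eqn:average}
    D \geq p_k \cdot \frac{\binom{m}{k}}{\binom{m}{k - 1}} = p_k \cdot \frac{m - k + 1}{k} \geq 2,
\end{align}
where the last inequality uses $p_k \geq p_K$ and the choice of $m$.

Call $(X, \{c, d\})$ a \emph{configuration} if $|X| = k - 1$ and $c, d$ are distinct goods outside $X$.
Call it \emph{successful} if both $c$ and $d$ are attached to $X$.
By convexity and \eqref{eqn:average}, the fraction of configurations that are successful is
\begin{align*}
    \frac{\sum_X \binom{d_X}{2}}{\binom{m}{k - 1} \binom{m - k + 1}{2}}
    \geq \frac{D(D - 1)}{(m - k + 1)(m - k)}
    \geq \frac{D^2}{2(m - k + 1)^2}
    \geq \frac{p_k^2}{2k^2}
    = p_{k + 1}.
\end{align*}
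Every set of $k + 1$ goods equals $X + c + d$ for exactly $\binom{k + 1}{2}$ configurations.
By Lemma~\ref{lem:grow}, the set is guarded if any one of them is successful.
Hence at least a $p_{k + 1}$ fraction of the sets of $k + 1$ goods are guarded, which completes the induction.
Since $p_K > 0$, some set of $K$ goods is guarded.

Finally, the recurrence $\log_2(1/p_{k + 1}) = 2 \log_2(1/p_k) + \log_2(2k^2)$ gives $\log_2(1/p_K) = O(2^K)$.
Thus we can take $m_{\beta} = 2^{2^{O(1/\beta)}}$.
This proves Lemma~\ref{lem:core}, and with it Theorem~\ref{thm:main}. \qed

\paragraph{Remark.}
Some relation between $m$ and $\beta$ is necessary in Theorem~\ref{thm:main}.
Let $m \geq 3$, give agent $1$ his favorite good, and give agent $2$ everything else.
This mechanism is truthful, and it is $\frac{1}{m - 2}$-EF1 for subadditive valuations, because any $m - 2$ goods are worth at most $m - 2$ times the favorite good of agent $1$.

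\section{Approximately Subadditive Cancelable Valuations}

In this section, we show that Round-Robin stays optimal when subadditivity holds only up to a factor.

\begin{theorem}\label{thm:gamma}
    Let $\gamma \geq 1$, and consider $\gamma$-subadditive cancelable valuations.
    For every $\beta \in (0, 1]$, every $\beta$-EF1 mechanism has an incentive ratio of at least $\max\{\rho_{\gamma}, \gamma(1 + \beta)\}$ for $n = 2$ and $m \geq m_{\beta}$.
    The minimum incentive ratio of an EF1 mechanism is exactly $2\gamma$, and Round-Robin attains it.
\end{theorem}

For the upper bound, we use the following fact.
It is established in the proof of \cite[Theorem~5.1]{TY24} from Lemmas~5.2 and~5.3 of that paper, before subadditivity is invoked.

\begin{lemma}[\cite{TY24}]\label{lem:split}
    Suppose that agent $i$ has a cancelable valuation $v_i$, and fix the reports of the other agents.
    Let $B$ be his bundle under Round-Robin when he reports $v_i$, and let $B'$ be his bundle under any other report.
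    Then $B'$ can be partitioned into $R_1$ and $R_2$ with $v_i(R_1) \leq v_i(B)$ and $v_i(R_2) \leq v_i(B)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
    A $\beta$-EF1 mechanism with a smaller incentive ratio would be compliant by Lemma~\ref{lem:compliant}, contrary to Lemma~\ref{lem:core}.
    For $\beta = 1$, this gives a lower bound of $2\gamma$.
    Conversely, Round-Robin is EF1 for all cancelable valuations \cite{ABL+23}, and Lemma~\ref{lem:split} gives
    \begin{align*}
        v_i(B') \leq \gamma (v_i(R_1) + v_i(R_2)) \leq 2\gamma \cdot v_i(B).
    \end{align*}
    Hence its incentive ratio is at most $2\gamma$.
\end{proof}

Since $m_{\beta}$ does not depend on $\gamma$, letting $\gamma$ grow recovers, for every constant $\beta$, the infinite lower bound of \cite[Theorem~4.1]{TY24} for cancelable valuations.

\section{Subadditive Valuations}

In this section, we drop cancelability and show that the lower bound of $2$ remains tight for two agents.
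In particular, enlarging the class to all subadditive valuations cannot produce a stronger two-agent lower bound.

\begin{theorem}\label{thm:two}
    For two agents with subadditive valuations, Mechanism~\ref{alg:two} is EF1 and has an incentive ratio of at most $2$.
    When $m \geq 9$, no EF1 mechanism for two such agents has a smaller incentive ratio.
\end{theorem}

Call a bundle $S$ \emph{large} for agent $i$ if $v_i(S) \geq v_i(G)/2$.
By subadditivity, if $v_i(S) \geq v_i(G \setminus S)$, then $S$ is large for agent $i$.
For $\{i, j\} = \{1, 2\}$, let $\calA_i$ be the set of allocations $A$ such that $A_i$ is large for agent $i$ and $v_j(A_j) \geq v_j(A_i)$.
In Mechanism~\ref{alg:two}, these notions refer to the reported valuations, and any remaining ties are broken by a fixed order on allocations.
Line~\ref{line:second} is well defined because $(G, \emptyset)$ is a candidate.

\begin{algorithm}[!htp]
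    \caption{EF1 for Two Subadditive Agents}
    \label{alg:two}
    \begin{algorithmic}[1]
        \For{$i = 1, 2$}
            \If{$\calA_i \neq \emptyset$}
                \State \label{line:first} \Return $A \in \calA_i$ that lexicographically maximizes $(v_i(A_i), |A_i|)$
            \EndIf
        \EndFor
        \State \label{line:second} \Return $A$ with $A_1$ large for agent $1$ that lexicographically maximizes $(v_2(A_2), |A_2|)$
    \end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
    The lower bound follows from Theorem~\ref{thm:main} by restricting the reports to subadditive cancelable valuations.
    We verify the two guarantees of Mechanism~\ref{alg:two} in turn.

    \paragraph{Fairness.}
    Suppose first that $A \in \calA_i$ is returned in Line~\ref{line:first}.
    Agent $j$ has no envy.
    If EF1 fails for agent $i$, then there is $g \in A_j$ with $v_i(A_j - g) > v_i(A_i)$.
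    Let agent $j$ take a bundle that he weakly prefers among $A_i + g$ and $A_j - g$, and give the other to agent $i$.
    Both bundles are worth at least $v_i(A_i)$ to agent $i$, so the new allocation lies in $\calA_i$.
    If he receives $A_j - g$, his value strictly increases.
    If he receives $A_i + g$, his value does not decrease and his bundle grows.
    Both cases contradict the choice of $A$.

    Suppose next that $A$ is returned in Line~\ref{line:second}, so $\calA_1 = \calA_2 = \emptyset$.
    We claim that, in every partition of $G$ into two bundles, one bundle is large for both agents and the other is large for neither.
    Let $(S, T)$ be such a partition with $v_2(S) \geq v_2(T)$, so that $S$ is large for agent $2$.
    Since $\calA_1 = \emptyset$, the bundle $T$ is not large for agent $1$.
    Hence $S$ is large for agent $1$, and $v_1(S) > v_1(T)$.
    Since $\calA_2 = \emptyset$, it follows that $T$ is not large for agent $2$, which proves the claim.

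    By the claim, $A_2$ is not large for agent $1$, so he has no envy.
    Now take any $g \in A_1$.
    The bundle $A_1 - g$ is not large for agent $1$, since otherwise Line~\ref{line:second} would prefer $(A_1 - g, A_2 + g)$ to $A$.
    Hence $A_2 + g$ is large for agent $1$, and $(A_2 + g, A_1 - g)$ is a candidate in Line~\ref{line:second}.
    The choice of $A$ gives $v_2(A_2) \geq v_2(A_1 - g)$, so $A$ is EF1.

    \paragraph{Incentive ratio.}
    An allocation returned in Line~\ref{line:first} gives both agents large bundles, and one returned in Line~\ref{line:second} gives agent $1$ a large bundle.
    An agent whose truthful bundle is large gains a factor of at most $2$ by lying, because no bundle is worth more than $G$.
    It remains to consider agent $2$ when his truthful report leads to Line~\ref{line:second}.
    Whatever he reports, agent $1$ receives a bundle that is large with respect to $v_1$.
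    The truthful outcome already maximizes $v_2(A_2)$ among all such allocations, so agent $2$ cannot gain at all.
\end{proof}

\section{Discussion and Future Directions}

We have determined the optimal incentive ratio of EF1 mechanisms for subadditive cancelable valuations, and for two agents with subadditive valuations.
For constant $\beta < 1$, the optimal ratio of $\beta$-EF1 mechanisms in both settings lies between $\max\{\varphi, 1 + \beta\}$ and $2$.
We do not know whether any constant relaxation of EF1 allows a ratio below $2$.

Like those of \cite{TY24}, our lower bounds come from instances with two agents.
They apply to each fixed $n \geq 3$ if the mechanism gives nothing to agents who report the zero valuation whenever some report is nonzero.
Indeed, we can let agents $3, \ldots, n$ report zero, since our proofs use only nonzero valuations for agents $1$ and $2$.
Without such an assumption, a third agent may absorb goods, so that one agent's loss is no longer the other's gain; see \cite{BM24} for a discussion of this obstacle.
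Our argument does not cover that case.

Finally, the goal $\All(\{c, d\}, X - a)$ in Lemma~\ref{lem:grow} is realized by a valuation that need not be submodular.
Our results therefore do not decide whether Round-Robin is also optimal for additive valuations when the number of agents is unrestricted.

\end{document}
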